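# ASSIGNMENT UP TO ONE ENTRY FOR NON-NEGATIVE COSTS IN ANY TOTALLY ORDERED COMMUTATIVE MONOID

Claude

*Autonomous unpublished manuscript*

A polynomial algorithm is given for assignment problems with non-negative costs in an arbitrary totally ordered commutative monoid. It finds a permutation whose cost, once its largest entry is deleted, is at most the optimum. Without the deletion, an algorithm which only adds and compares costs can need $2^{\Omega(\sqrt n)}$ comparisons.

## 1. Introduction

Burkard, Hahn and Zimmermann [2] showed that the sum, bottleneck and lexicographic assignment problems are cases of one problem over an ordered semigroup. Burkard and Zimmermann [3] and Frieze [7] solved it in $O(n^3)$ steps, and the approach was carried to many other problems [15].

These algorithms subtract costs. They assume that $a+x=b$ is solvable whenever $a<b$, and [3, 7] also assume a weak cancellation law. Neither assumption is needed to state the problem. Without them one can still use dynamic programming over subsets, with $O(n2^n)$ operations. This is optimal for straight-line programs in $\min$ and $+$ [10], and we know of no faster general method. The recent comparison algorithms of [4] assume that there are hidden real costs.

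We drop both assumptions and prove the following for non-negative costs.

(a) In polynomial time one can find a permutation which costs at most the optimum after its largest entry is deleted (Theorem 3). The same holds for every 0–1 problem whose linear version is polynomial for weights of either sign, such as non-bipartite matching and matroid intersection. The degree of the polynomial is very large, but does not depend on the monoid.

(b) In $O(n^3)$ time one can find a permutation which costs at most the optimum plus twelve copies of the largest entry of the matrix (Theorem 1).

(c) For algorithms which only add and compare costs, the deletion in (a) cannot be avoided (Appendix).

Results (a) and (b) come from showing that every such cost structure is nearly additive. Hölder's theorem [8] gives exact additive weights under strong hypotheses. In general exact weights do not exist, either for ordered monoids [6] or for a single threshold in a qualitative probability order [5]. Theorem 2 shows that any threshold is described by real weights, with an error that is an arbitrarily small fraction of the dearest item, provided a large finite number of copies of that item fit below it. The bound is independent of the monoid and of the number of items.

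The closest analogue we know is the theorem of Kalton and Roberts [11] on nearly additive real set functions. That theorem starts from numerical values on a whole Boolean algebra, whereas we are given only an order.

The phrase "up to one item" is borrowed from fair division [1]. Our first weights are of the harmonic kind used in bin packing [14]. The pairing in Lemma 2 recalls the differencing method [12], and the midpoint inductions follow the pattern used for approximately convex functions [9].

## 2. The problem

Let $(S,+,\le)$ satisfy

(1a) $\le$ is a total order on $S$;

(1b) $+$ is associative and commutative, with identity $0$;

(1c) $a\le b$ implies $a+x\le b+x$.

We write $ka$ for the sum of $k$ copies of $a$. An addition or comparison in $S$ counts as one step, and no other access to $S$ is used.

**Definition.** Let $E$ be a set of $m$ *items* with costs $c_i\in S$, $c_i\ge0$. Let $\mathcal F$ be a non-empty family of non-empty subsets of $E$. Put $c(F)=\sum_{i\in F}c_i$, and let MIN be the least cost of a member of $\mathcal F$. Let $F^-$ be $F$ with one item of greatest cost removed. We call $F\in\mathcal F$ *optimal up to one item* if $c(F^-)\le\mathrm{MIN}$.

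In the assignment problem $E$ is the set of cells of an $n\times n$ matrix and $\mathcal F$ consists of the permutations. Examples of (1) are

(2a) the structures of [7] (where, however, negative costs are also allowed);

(2b) pairs of non-negative reals in lexicographic order, with $(a,a')+(b,b')=(a+b,\max(a',b'))$, for which subtraction and weak cancellation both fail;

(2c) the interval $[0,1]$ with any triangular conorm, continuous or not;

(2d) the indifference classes of any total preorder on multisets for which $X\preceq Y$ implies $X+Z\preceq Y+Z$.

A *multiset* is a vector $X\in\mathbb Z_{\ge0}^E$. Its *size* is $\sum X_i$ and its cost is $c(X)=\sum X_ic_i$. It is *$r$-sparse* if it has at most $r$ distinct items. The unit vectors are $e_i$, and $w(v)=\sum w_iv_i$ for real vectors $w,v$.

Given a threshold $\theta\ge0$ in $S$, call $X$ *low* if $c(X)\le\theta$ and *high* otherwise. These are the two *sides*. Three lemmas about them will be used.

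**Lemma 1.** *Let $X$ be a multiset and $v_0,\dots,v_s$ integer vectors with $X\pm v_j\ge0$. Suppose that some $X+v_j$ and some $X-v_{j'}$ lie on the side of $X$. Then $j,j'$ can be chosen with $|j-j'|\le1$. The supposition holds whenever $v_s=-v_0$.*

**Proof.** Split $v=v_j$ into its positive and negative parts, $v=v^+-v^-$. If $c(v^+)\le c(v^-)$, then (1c) gives $c(X+v)\le c(X)\le c(X-v)$. Otherwise these inequalities are reversed. So at least one of $X\pm v_j$ lies on the side of $X$.

The indices which work for $+$ and those which work for $-$ are therefore two non-empty sets covering $\{0,\dots,s\}$. They have members at distance at most 1. If $v_s=-v_0$, then $s$ works for one sign whenever $0$ works for the other. ∎

**Lemma 2.** *Let $w\in[0,1]^E$ and let $r\ge12$ be an integer. For every multiset $X$ there are $r$-sparse multisets $X',X''$, of the same size and side as $X$, with*
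$$w(X')\ge w(X)-64/r,\qquad w(X'')\le w(X)+64/r .$$

**Proof.** It suffices to find $X'$, since $w$ can be replaced by $1-w$. Put $\Phi(t)=32/t$ for $t\ge r$ and $\Phi(t)=32(2r-t)/r^2$ for $0\le t\le r$. This function is convex and has values in $(0,64/r]$.

Among multisets of the size and side of $X$, choose $Y$ to maximise $w(Y)+\Phi(t)$, where $t$ is its number of distinct items. Then $w(Y)\ge w(X)-64/r$. We show that $t\le r$.

Suppose $t>r$. Sort the distinct items of $Y$ by weight and pair the first with the second, the third with the fourth, and so on. The differences of weight within pairs add up to at most 1. So the number $p$ of pairs with difference at most $4/t$ satisfies
$$p-1\ge\lfloor t/2\rfloor-t/4-1>t/8 .$$

Consider the vectors $\sum\alpha_{ii'}(e_i-e_{i'})$, summed over these $p$ pairs, with integer coefficients $|\alpha_{ii'}|\le\min(Y_i,Y_{i'})$. Start with every coefficient at its lower limit. Raise them to their upper limits, one after another, in unit steps.

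Apply Lemma 1 to this sequence. It gives $Y'=Y+v_j$ and $Y''=Y-v_{j'}$, of the size and side of $Y$, with
$$w(Y')+w(Y'')\ge2w(Y)-4/t .$$
At least $p-1$ pairs have the same extreme coefficient in $v_j$ and $v_{j'}$. For each such pair an item disappears from $Y'$ or from $Y''$. Their numbers of distinct items thus satisfy $t'+t''\le2t-(p-1)$. By convexity,
$$\Phi(t')+\Phi(t'')-2\Phi(t)\ge32(p-1)/t^2>4/t .$$
Hence $Y'$ or $Y''$ contradicts the choice of $Y$. ∎

Let $u$ be an item of greatest cost, and put
$$k_i=\sup\{k:kc_i\le\theta\},\qquad \kappa=k_u .$$
When $12\le\kappa<\infty$ define
$$w_i=\kappa/k_i,\qquad \|v\|=\sum w_i|v_i|,$$
with $w_i=0$ if $k_i=\infty$. Thus $0\le w_i\le w_u=1$. From now on $w$ and the word *weight* refer to these numbers unless others are named.

**Lemma 3.** *Let $12\le\kappa<\infty$ and $\gamma=5-1/65$. If $G$ is low and $B$ is high, then*

(3a) $w(G)\le\kappa+\gamma$ *and* $w(B)\ge\kappa-\gamma$;

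(3b) $w(G)-w(B)\le44\|G-B\|/\kappa$.

**Proof.** Let the *excess* of $X$ be $w(X)-\kappa$ if $X$ is low and $\kappa-w(X)$ if it is high. Let $M_t$ be its supremum over $t$-sparse multisets. Then $M_t\le t\kappa$ and $M_1\le0$. We prove by induction that
$$M_t\le f(t):=1+\tfrac12\log_2(t-1)\qquad(t\ge2).$$

Let $X$ have exactly $t$ distinct items. Pass from $-X$ to $X$ in unit steps, one coordinate after another. Lemma 1 gives two multisets on the side of $X$ whose mean weight is within $\frac12$ of $w(X)$. As in Lemma 2, their numbers of distinct items satisfy $t'+t''\le t+1$.

If $\min(t',t'')\le1$, the excess of $X$ is at most $(M_t+1)/2$. Otherwise $2\le t',t''<t$ and $(t'-1)(t''-1)\le(t-1)^2/4$. The excess is then at most $(f(t')+f(t'')+1)/2\le f(t)$. Thus
$$M_t\le\max\{M_{t-1},\,(M_t+1)/2,\,f(t)\},$$
which gives $M_t\le f(t)$. Since $f(65)=4$, Lemma 2 with $r=65$ proves (3a).

For (3b) put $d=\|G-B\|$. By (3a) we may assume $0<d\le\kappa/2$. Let $P=(B-G)^+$ and $P'=(G-B)^+$. Then $c(P')\le c(P)$, since otherwise $c(B)\le c(G)$.

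Put $k=\lfloor\kappa/(2d)\rfloor\ge\kappa/(4d)$. Choose $j\ge0$ so that $kP+je_u$ has weight between $\kappa-6$ and $\kappa-5$. This multiset is low by (3a), and hence so is $kP'+je_u$. Using (3a) again gives $k(w(P')-w(P))\le11$, and (3b) follows. ∎

## 3. The algorithm

The algorithm rests on two representation theorems.

**Theorem 1.** *Assume (1) and $c_i\ge0$. Let $b$ be the greatest cost and let $N\ge2$. With $O(\log N)$ additions and comparisons per item one can compute integers $0\le W_i\le100N$ such that, for all multisets $X,Y$ of size at most $N$,*
$$W(X)\le W(Y)\quad\text{implies}\quad c(X)\le c(Y)+12b .$$

**Proof.** Let $k$ be least with $kb=Nb$. Then $c(X)\le kb$, so if $k\le12$ we may take $W=0$.

Otherwise put $\theta=(k-1)b$, so that $\kappa=k-1\ge12$, and let $W_i=\lfloor100Nw_i\rfloor$. Only $k$ and the numbers $\min(k_i,100N^2)$ are needed, and these are found by doubling and binary search.

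Suppose $W(X)\le W(Y)$. Then $w(X)\le w(Y)+1/100$. Let $j\ge0$ be least with $c(Y)\le jb$. As $c(Y)+12b\ge(j+11)b$, it suffices to show that $c(X)\le(j+11)b$. This is clear if $j+10\ge\kappa$.

Otherwise $Y+(\kappa-j)e_u$ is low, so $w(Y)\le j+\gamma$. The multiset $X+(\kappa-j-10)e_u$ has weight at most
$$\kappa-10+\gamma+1/100<\kappa-\gamma,$$
and is therefore low. Since $(\kappa+1)b>\theta$, this forces $c(X)<(j+11)b$. ∎

Taking $N=n$ and solving one ordinary assignment problem with costs $W$ proves statement (b) of the introduction.

**Theorem 2.** *For every $\varepsilon>0$ there is an integer $\kappa_0$, depending only on $\varepsilon$, with the following property. Assume (1), $c_i\ge0$ and $\kappa_0\le\kappa<\infty$. Then there is $y\in[0,1]^E$ with $y_u\ge\frac12$ such that*
$$y(G)\le y(B)+\varepsilon\qquad\text{for every low }G\text{ and every high }B .$$

**Proof.** We shall choose an integer $q\ge100$ in terms of $\varepsilon$, and then take $\kappa$ sufficiently large. Put $L=\kappa/q$ and assume $L\ge100$. Call an item $z$ a *ruler* if every real number is within $1/q$, modulo 1, of an integer multiple of $w_z$ lying in $[0,L]$.

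A ruler lets us adjust weights finely. If there is none, the multisets fall into discrete levels, which we compare directly.

***Case 1: there is a ruler $z$.*** In this case the implied constants are absolute. For each real $\rho$ with $|\rho|\le20$ there is an integer vector $g(\rho)$, supported on $z$ and $u$, with
$$|w(g(\rho))-\rho|\le1/q,\qquad\|g(\rho)\|\le3L .$$

For $w_i>0$ let $\tau_i$ be the supremum of $w(G)$ over low $G$ with $\|G-k_ie_i\|\le31L$. Then $\kappa\le\tau_i\le\kappa+5$. Put $y_i=\kappa w_i/\tau_i$, and $y_i=0$ if $w_i=0$. Thus $y\in[0,1]^E$, $y_u\ge\frac12$, and

(4) $|y(v)-w(v)|\le5\|v\|/\kappa$ for all $v$.

Define excess as in Lemma 3, with $y$ in place of $w$. By (3a) the excess is at most 10, and a multiset of positive excess has $|w(X)-\kappa|\le5$.

Call $X$ *$t$-thin* if its part outside some set of at most $t$ items has weight at most $15L$. Let $M_t$ now be the least non-negative upper bound on the excess of $t$-thin multisets. We claim that $M_t=O(t/q)$.

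A 1-thin $X$ of positive excess is within distance $31L$ of some $k_ie_i$. Applying (4) to $X-k_ie_i$ gives
$$y(X)-\kappa=w(X)-\tau_i+O(1/q).$$
If $X$ is low then $w(X)\le\tau_i$. If it is high then $w(X)\ge\tau_i-O(1/q)$ by (3b). So $M_1=O(1/q)$.

Now let $t\ge2$, and let $X$ have positive excess and be $t$-thin with respect to a set $I$ of items of positive weight. Delete the items outside $I$. Then add or delete copies of items of $I$ to obtain $X_0$ with
$$|w(X_0)-(\kappa-14L)|\le1,\qquad\|X_0-X\|=O(L).$$
Let $R$ consist of copies of $z$ and of $u$, each kind having total weight between $7L-1$ and $7L$. Put
$$X_1=X_0+R+g(\rho),\qquad\rho=w(X)-w(X_0+R)\mp C/q,$$
with the minus sign if $X$ is low and the plus sign if it is high. Here $C$ is an absolute constant and $q\ge C+1$.

We have $\|X_1-X\|=O(L)$, with a constant independent of $C$. So for large enough $C$, (3b) puts $X_1$ on the side of $X$. By (4) their excesses differ by $O(1/q)$. Also $|w(X_1)-\kappa|\le6$.

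If $X_0$ has fewer than $t$ distinct items, then $X_1$ is $(t-1)$-thin. Otherwise take two items $i,i'$ of $X_0$, with multiplicities $x,x'$ such that $xw_i\le x'w_{i'}$. Put
$$v=-xe_i+\lfloor xw_i/w_{i'}\rfloor e_{i'},\qquad v_j=v+g(-20+j/q)\quad(0\le j\le40q).$$
Then $X_0\pm v\ge0$ and $|w(v)|\le1$. Each $R+g(\rho)\pm g(-20+j/q)$ is a multiset of weight at most $15L$. Hence $X_1+v_j$ is $(t-1)$-thin and $X_1-v_j$ is $t$-thin.

Since $w(v_0)<-18$ and $w(v_{40q})>18$, (3a) shows that each of these two sequences meets both sides. Lemma 1 therefore applies, and $y(v_j)-y(v_{j'})=O(1/q)$ for the resulting indices.

In either event the excess of $X$ is at most $(M_{t-1}+M_t)/2+O(1/q)$. Thus $M_t\le M_{t-1}+O(1/q)$, which proves the claim.

By Lemma 2, applied to $y$, every multiset has excess at most $64/r+O(r/q)$. Choose $r$ and then $q$ to make this at most $\varepsilon/2$. This fixes $q$ and settles Case 1.

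***Case 2: there is no ruler.*** The implied constants may now depend on $q$, but on nothing else.

*Levels.* By Dirichlet's approximation theorem, for each $i$ there is $1\le s\le q$ such that $sw_i$ is at distance $\delta\le1/q$ from an integer. Let $h_i$ be that integer divided by $s$. If $\delta>0$, the numbers $jsw_i$ with $0\le j\le1/\delta$ come within $\delta$ of every real modulo 1. As $i$ is not a ruler, $sw_i/\delta>L$. So in all cases
$$|h_i-w_i|\le w_i/L .$$

We have $0\le h_i\le h_u=1$. Call $i$ *null* if $h_i=0$, or equivalently $w_i=0$. Let $Q\le q!$ be the least common denominator of the $h_i$. Put $\ell_i=Qh_i$, and call the integer $\ell(X)$ the *level* of $X$.

By (3a) there is an interval $T$ of $O(1)$ integers, containing $Q\kappa$, such that all multisets of level at most $\min T$ are low and all of level at least $\max T$ are high. By (3b),

(5) if $G$ is low, $B$ is high and $\ell(G)>\ell(B)$, then $\|G-B\|\ge\kappa/(Q(44+q))$.

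Put $D=Q\cdot Q!$ and $J=Q\kappa/D$. Then

(6a) every integer at least $D$ is the level of a multiset without null items;

(6b) every multiset of level at least $2D$ contains one of level $D$ without null items.

For (6a), the $\ell_i$ have greatest common divisor 1. So each residue modulo $Q$ is a sum of fewer than $Q$ of them, and we may add copies of $u$. For (6b), group non-null items of equal $\ell_i$ into packets of level $Q!$. What is left has level less than $D$, so there are at least $Q$ packets.

*Positions within a level.* Fix $N$, and call a multiset *tame* if it has at most $N$ null items, counted with multiplicity. Let $Z$ be a cheapest and $Y$ a dearest tame multiset of level $D$. By (6b), a tame multiset of level $jD$, $j\ge1$, has cost between $c(jZ)$ and $c(jY)$.

A *form* is an expression $aY+bZ+R$ with level in $T$, where $a,b\ge0$ are integers, $R$ is tame and $\ell(R)\le4D$. It is *short* if $\ell(R)\le2D$. Its *position* is $a$.

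Every form has $a+b=J+O(1)$. Forms of positions $a,a'$ are at distance $O(|a-a'|+1)$. By (6a), each level in $T$ has short forms in all positions from $0$ to $J-O(1)$. We show that

(7) if two forms have equal level and positions $a$ and $a'\ge a+9$, then the first costs no more than the second.

Let the forms be $aY+bZ+R$ and $a'Y+b'Z+R'$. Choose $K$ without null items so that $\ell(R'+K)=5D$. Then $\ell(R+K)=fD$ for an integer $1\le f\le9$, and
$$c(R+5Z)\le c(R+R'+K)\le c(R'+fY).$$
Equality of levels gives $b-5=b'+(a'-a-f)\ge b'$. So in the first form we may replace $R+5Z$ by $R'+fY$, and then replace $a'-a-f$ copies of $Z$ by $Y$. This produces the second form and proves (7).

For $s\in T$ let $t_s$ be the greatest position of a low short form of level $s$, or $0$ if there is none. By (7),

(8) at level $s$, low forms have position at most $t_s+O(1)$, and high forms have position greater than $t_s-9$.

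*Comparison of levels.* We claim that there are real numbers $\tau$ and $\lambda$, with $0\le\lambda=O(1/\kappa)$, such that

(9) the quantity $\text{level}+\lambda\cdot\text{position}$ is at most $\tau+O(1/\kappa)$ on low short forms and at least $\tau-O(1/\kappa)$ on high short forms.

Let $\alpha$ be the least level of a high short form and $\beta$ the greatest level of a low one. If $\beta\le\alpha$, take $\lambda=0$ and $\tau=\alpha$.

Suppose $\alpha<\beta$. For large $\kappa$, (5) shows that a high form stays high when its level is raised and its position changed by $O(1)$. Likewise a low form stays low when its level is lowered. So each level $s\in[\alpha,\beta]$ has short forms on both sides. There is a low one at position $t_s$. There is also a high one at position $t_s+O(1)$: take position $t_s+1$ if it is available, and otherwise use (8) and $t_s=J+O(1)$.

Put $d_s=t_s-t_{s+1}$. For $\alpha\le s<\beta$ take short forms
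$$G=aY+bZ+R,\qquad B=a'Y+b'Z+R',$$
where $G$ is low, of level $s+1$ and position $t_{s+1}$, and $B$ is high, of level $s$ and position $t_s+O(1)$. Lowering the level of $G$ shows that $d_s\ge-O(1)$. Applying (5) to $G$ and $B$ then shows that $d_s=\Omega(\kappa)$. Both $a'-a$ and $b-b'$ equal $d_s+O(1)$, and so are positive. Since $c(G)<c(B)$, (1c) gives

(10) $c((b-b')Z+R)\le c((a'-a)Y+R')$.

We deduce that

(11) $d_{s'}\le d_s+O(1)$ whenever $\alpha\le s<\beta$ and $s',s'+1\in T$.

Suppose instead that $d_{s'}>d_s+2C$, where $C$ is a sufficiently large integer constant. Choose $K$ without null items so that $D\le\ell(K)<2D$ and $\ell(R+K)\equiv s'+1\pmod D$. Consider the form
$$(t_{s'+1}+C)Y+b''Z+(R+K)$$
of level $s'+1$. Since $J\ge t_{s'}-O(1)$, we have $b''\ge d_s+C-O(1)\ge b-b'$. The form is high by (8). The exchange (10) turns it into a high form of level $s'$ and position
$$t_{s'+1}+C+d_s+O(1)\le t_{s'}-C+O(1).$$
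This contradicts (8) and proves (11).

Put $d=d_\alpha$, $\lambda=1/d$ and $\tau=\alpha+\lambda t_\alpha$. By (11), $d_s=d+O(1)$ for $\alpha\le s<\beta$. As $T$ has bounded length,
$$s+\lambda t_s=\tau+O(1/\kappa)\qquad(\alpha\le s\le\beta).$$
Together with (8), this gives (9) on these levels.

Next, $t_{\alpha-1}=J+O(1)$ and $t_{\beta+1}=0$. So (11) gives $J-t_\alpha\le d+O(1)$ and $t_\beta\le d+O(1)$. The first inequality gives (9) below level $\alpha$, where all short forms are low. The second gives it above level $\beta$, where all are high.

*The vector $y$.* Let $p$ be a large integer. For non-null $i$, the cost of $pD/\ell_i$ copies of $i$ lies between $c(pZ)$ and $c(pY)$. So for some integer $0\le\mu_i<p$ it lies between
$$c(\mu_iY+(p-\mu_i)Z)\quad\text{and}\quad c((\mu_i+1)Y+(p-\mu_i-1)Z).$$
The same bounds hold for any group of $pD/\ell_i$ items sharing the pair $(\ell_i,\mu_i)$, by comparison with its cheapest and dearest members. Put $\mu_i=0$ for null items, and define
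$$\nu_i=\frac{\ell_i\mu_i}{pD},\qquad y_i=\frac{\ell_i+\lambda\nu_i}{2Q}.$$
For large $\kappa$ we have $y\in[0,1]^E$ and $y_u\ge\frac12$.

Let $X$ be tame, with level in $T$. Remove such groups from it as long as possible. There are at most $J/p+O(1)$ groups, and what remains has level less than $Qp^2D$. By (6b), split the remainder into parts of level $D$ and one part of level less than $2D$.

Bound the groups and the parts of level $D$ from below and from above. This places $c(X)$ between the costs of two short forms of level $\ell(X)$, whose positions are within $J/p+O(p^2)$ of $\nu(X)$. By (9),

(12a) $2Qy(X)\le\tau+O(1/p+p^2/\kappa)$ if $X$ is low;

(12b) $2Qy(X)\ge\tau-O(1/p+p^2/\kappa)$ if $X$ is high.

For levels outside $T$ use $\ell(X)\le2Qy(X)\le(1+\lambda/D)\ell(X)$. If $\ell(X)<\min T$, then (12a) follows by applying (9) to a short form of level $\min T$ and position $J+O(1)$. If $\ell(X)>\max T$, then (12b) follows from a short form of level $\max T$ and position $0$.

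Choose $p$ and then $\kappa_0$ so that the errors in (12) are at most $\varepsilon$. This proves the required inequality for tame $G$ and $B$. No constant depends on $N$, so a limit point of the vectors $y$ as $N\to\infty$ works for all multisets. ∎

We can now state the algorithm. Let $\kappa_0$ be the constant of Theorem 2 for $\varepsilon=\frac14$. The algorithm builds a list of candidates. A minimisation with no feasible solution adds nothing to the list.

**Step 1:** List every member of $\mathcal F$ with at most $12\kappa_0$ items.

**Step 2:** For each set $H$ of exactly $12\kappa_0$ items, let $b$ be the least cost in $H$ and let $A=\{i:c_i\le b\}$. Compute the integers $W$ of Theorem 1 for $A$, with $N=m$. List a set $F\in\mathcal F$ which minimises $W(F\setminus H)$ subject to $H\subseteq F\subseteq H\cup A$.

**Step 3:** For each item $u$ let $A=\{i:c_i\le c_u\}$. Let $\mathcal X$ be the set of 600-sparse multisets on $A$ of size at most $m$. For each $\theta\in c(\mathcal X)$ look for a rational solution $y\in[0,1]^A$ of

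(13) $y_u\ge\frac12$, and $y(G)\le y(B)+\frac14$ for all $G,B\in\mathcal X$ with $c(G)\le\theta<c(B)$.

If there is one, list a set $F\in\mathcal F$ which minimises $y(F)$ subject to $u\in F\subseteq A$.

**Step 4:** Output a listed set $F$ for which $c(F^-)$ is least.

## 4. Validity of the algorithm

We must show that some listed $F$ has $c(F^-)\le\mathrm{MIN}$. Let $F^*$ be optimal and let $u$ be a dearest item of $F^*$. Take MIN as the threshold on the items of cost at most $c_u$, so that $\kappa=\sup\{k:kc_u\le\mathrm{MIN}\}$.

Suppose first that $\kappa\ge\kappa_0$. Consider Step 3 for this $u$ and the greatest $\theta\in c(\mathcal X)$ with $\theta\le\mathrm{MIN}$. The thresholds $\theta$ and MIN divide $\mathcal X$ in the same way. Hence (13) is solvable: by Theorem 2 if $\kappa$ is finite, and because nothing is high if $\kappa=\infty$.

Let $y$ be the solution actually found. By Lemma 2, any low $G$ and high $B$ of size at most $m$ satisfy
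$$y(G)\le y(B)+\tfrac14+\tfrac{128}{600}<y(B)+\tfrac12 .$$
The set $F^*$ is low, and the listed set $F$ satisfies
$$y(F\setminus\{u\})\le y(F^*)-\tfrac12 .$$
So $F\setminus\{u\}$ cannot be high. As $u$ is a dearest item of $F$, we have $c(F^-)\le\mathrm{MIN}$.

Suppose next that $\kappa<\kappa_0$, so that $\mathrm{MIN}<\kappa_0c_u$. If $|F^*|\le12\kappa_0$, then $F^*$ is listed in Step 1. Otherwise let $H$ consist of the $12\kappa_0$ dearest items of $F^*$, including $u$, and let $b$ be its least cost. Then
$$12\kappa_0b\le c(H)\le\mathrm{MIN}<\kappa_0c_u,$$
so $12b<c_u$. By Theorem 1, the set $F$ listed for $H$ in Step 2 satisfies $c(F\setminus H)\le c(F^*\setminus H)+12b$. Again $u$ is a dearest item of $F$, and
$$c(F^-)\le c(H\setminus\{u\})+12b+c(F^*\setminus H)\le c(F^*)=\mathrm{MIN}.$$

For the running time, Steps 1 and 2 examine $O(m^{12\kappa_0})$ sets. In Step 3 we have $|\mathcal X|\le(m+1)^{1200}$. Each system (13) therefore has polynomial size and can be solved in polynomial time [13].

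Items can be prescribed or forbidden by giving them large negative or positive weights. So each minimisation, and each membership test in Step 1, is one ordinary linear problem over $\mathcal F$ with weights of polynomial length. We have proved

**Theorem 3.** *Let the costs be non-negative elements of any structure satisfying (1). Suppose that linear functions with rational coefficients of either sign can be minimised over $\mathcal F$ in polynomial time. Then the algorithm finds a member of $\mathcal F$ which is optimal up to one item, in a polynomial number of steps independent of $S$. In particular this holds for the assignment problem.*

## Appendix

We show that the deleted entry is necessary.

**Proposition.** *Let $k\ge2$ and $n=8k(k-1)$. Consider an algorithm, possibly randomised, which accesses costs only by additions and at most $t$ comparisons. There is an $n\times n$ assignment problem, with non-negative costs in a structure satisfying (1), on which it finds an optimal permutation with probability at most $(2t+1)/2^k$.*

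**Proof.** Take $2k$ *rings* $(s,a)$, with *index* $s\in\{1,\dots,k\}$ and $a\in\{0,1\}$. For each ordered pair $R,R'$ of rings with different indices, give $R$ two points $p_{RR'}$ and $m_{RR'}$. These $n$ points label both the rows and the columns. Order the $p$-points of each ring cyclically, and let $p^+_{RR'}$ follow $p_{RR'}$.

For $x\in\{0,1\}^k$, call $(s,a)$ *on* if $x_s=a$ and *off* otherwise. The permutation $\pi_x$ fixes the points of rings which are off. If $R$ is on, it acts by
$$p_{RR'}\mapsto m_{RR'}\mapsto p^+_{RR'}\quad(R'\text{ off}),\qquad p_{RR'}\mapsto m_{R'R}\mapsto p^+_{RR'}\quad(R'\text{ on}).$$
A point is moved exactly when its ring is on. So a cell of $\pi_x$ in a row of index $s$ determines $x_s$.

(A1) *Every non-trivial cycle of $\sigma=\pi_y^{-1}\pi_x$ contains points of all $k$ indices.*

Let $R$ be on for $x$ and off for $y$. Then $\sigma$ leads from $p_{RR'}$ to $p^+_{RR'}$ through

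(i) $m_{RR'}$, if $R'$ is off for $x$;

(ii) $m_{R'R}$, if $R'$ is on for $x$ only;

(iii) $p_{R'R},\ m_{RR'},\ m_{R'R}$, if $R'$ is on for both.

The $p$-points of $R$ thus lie on one cycle, which meets every ring that is on for $x$. The same holds with $x$ and $y$ exchanged. These cycles cover all points moved by $\sigma$. Indeed, any other point either belongs to a ring which is off for both, or comes from a pair of rings neither of which changes state. This proves (A1).

Fix a hidden vector $x^*$. Call a set of cells *admissible* if it is contained in $\pi_{x^*}$, or if it is contained in some $\pi_x$ and its rows miss an index. Subsets of admissible sets are admissible. Let $d(A)\in\mathbb Z_{\ge0}^{2n}$ count the cells of $A$ in each row and column.

(A2) *An admissible set $A$ is determined by $d(A)$.*

If its rows meet all indices, then $A\subseteq\pi_{x^*}$. Otherwise suppose that $A\subseteq\pi_x$ and $A'\subseteq\pi_y$ have the same rows and columns. Their row set is invariant under $\pi_y^{-1}\pi_x$. By (A1) it is fixed pointwise, so $A=A'$.

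Let $S$ consist of the admissible sets and the vectors $v\in\mathbb Z_{\ge0}^{2n}$, with $d(v)=v$. Define $a+b=a\cup b$ if $a,b$ are disjoint admissible sets with admissible union, and $a+b=d(a)+d(b)$ otherwise. This operation is commutative and has identity $\emptyset$. It is associative because admissibility passes to subsets.

Order $S$ lexicographically by $d$, placing an admissible set $A$ immediately before the vector $d(A)$. By (A2) this order is total, and $\emptyset$ is its least element. To check (1c), let $a<b$. If $d(a)\ne d(b)$, addition preserves their order. If $d(a)=d(b)$, then $b$ is a vector. Any sum involving $b$ is then a vector, and so is the last element with its value of $d$.

Give a cell the cost $\{(i,j)\}$ if this set is admissible, and $d(\{(i,j)\})$ otherwise. Then $\pi_{x^*}$ is the only optimal permutation.

A sum of entries depends on $x^*$ only if its cells are distinct, lie in some $\pi_x$, and have rows of all indices. Such a sum determines $x$, and is admissible exactly when $x=x^*$.

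Fix the random choices of the algorithm. Run it for at most $t$ comparisons, treating all such sums as inadmissible. These comparisons involve at most $2t$ vectors $x$. For every other $x^*$ the true run is the same, and its output is correct for at most one of them. Averaging over $x^*$ and the random choices proves the bound. ∎
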